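\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[The optimal cost of non-convex DRO]{Anchored robust SGLD and the optimal cost of solving non-convex distributionally robust optimisation problems}
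\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the non-convex distributionally robust optimisation (DRO) problem for which Neufeld, Ng and Zhang introduced robust Stochastic Gradient Langevin Dynamics (SGLD). The parameter lies in $\R^d$, the data lie in $\R^m$, and the transport cost has order $p$. To certify an expected excess risk $\eps$, their bound requires a number of iterations exponential in a power of $1/\eps$, each evaluating the loss at order $\eps^{-m}$ points. Under weaker assumptions, we prove that an anchored version of their algorithm needs polynomially many iterations in $1/\eps$. If the reference measure has a bounded density, an iteration needs only $O(\eps^{-\gamma})$ evaluations, where $\gamma=m-m/(2p)$ for $p>1$ and $\gamma=(m+1)/2$ for $p=1$, although the loss is merely Lipschitz in the data. For $m\ge3$ and $p\notin(1,\frac m{m-1})$, a multilevel algorithm brings the total down to $\eps^{-d/2-\gamma}$ up to logarithms. We show that no algorithm achieves a smaller exponent. Without a density, the exact order under the original assumptions is $\eps^{-d/2-m}$.
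\end{abstract}

\maketitle

\section{Introduction}

Let $\mu_0$ be a probability measure on a compact set $\Xi\subset\R^m$, and let $d_c$ be the optimal transport cost for $c(x,y)=|x-y|^p$, $p\ge1$. For $\eta_1,\eta_2>0$ and a loss $U:\R^d\times\Xi\to\R$, which need be neither convex in $\theta$ nor concave in $x$, this paper concerns the problem
\begin{equation}\label{eq:dro}
\text{minimise }\ \R^d\ni\theta\mapsto u(\theta):=\sup_{\mu\in\mc P(\Xi)}\left(\int_\Xi U(\theta,x)\dee\mu(x)-\frac{d_c^2(\mu_0,\mu)}{2\eta_2}\right)+\frac{\eta_1}2|\theta|^2 .
\end{equation}
Our goal is to determine how many evaluations of $U$ are needed to construct an estimator $\hat\theta$ with
\begin{equation}\label{eq:goal}
\E[u(\hat\theta)]-u^*\le\eps,\qquad u^*:=\inf_{\R^d}u .
\end{equation}

Duality \cite{BDT,BM} turns the supremum over measures into an average of suprema over $\Xi$. These are tractable when the loss is piecewise concave in the data \cite{MEK}, or when it is smooth and the dual variable is large \cite{SND}. For a loss that is only Lipschitz in the data, each of them is a global optimisation problem. Neufeld, Ng and Zhang \cite{NNZ} treat this case. They replace $\Xi$ by a grid of mesh $2^{-\mathfrak j}$ in a cube of side $2^\ell$, smooth the maximum at level $\delta$, and run $n$ steps of SGLD with step size $\lambda$ and inverse temperature $\beta$. Their main result \cite[Theorem 2.6]{NNZ} bounds the expected excess risk by
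\begin{equation}\label{eq:old}
C_1e^{-c\lambda n/4}+C_2\lambda^{1/4}+C_3+\delta m(\ell+\mathfrak j)\log2+O(2^{-\mathfrak j}),
\end{equation}
where $C_3$ is of order $d/\beta$ up to a logarithm, and $C_1$, $C_2$, $1/c$ are bounded by $\exp(O((1+1/\delta)(\beta+d)))$. With their parameter choices, the resulting iteration count is exponential in $\eps^{-3}$, up to logarithms. Each iteration visits order $\eps^{-m}$ grid points.

We improve both costs, under weaker assumptions on $U$.
\begin{enumerate}
\item Theorem \ref{thm:sgld} replaces \eqref{eq:old} by a bound with polynomial constants, of first order in $\lambda$ and free of smoothing error. It applies to robust SGLD run from $O(\eps^{-d/2})$ anchor points with an adaptive grid. If $\mu_0$ has a bounded density, an iteration costs $O(\eps^{-\gamma_p})$ evaluations, where
\begin{equation}\label{eq:gamma}
\gamma_p:=m-\frac m{2p}\quad(p>1),\qquad\gamma_1:=\frac{m+1}2 .
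\end{equation}
\item For such $\mu_0$, Theorem \ref{thm:upper} reaches \eqref{eq:goal} with $O(\eps^{-d/2-\gamma_p}\log^4(1/\eps))$ evaluations in total, if $m\ge3$ and either $p=1$ or $p\ge m/(m-1)$. When $p=2$ and $m>2d$, the whole problem thus costs asymptotically less than one iteration of \cite{NNZ}.
\item Theorem \ref{thm:lower} shows that every randomised algorithm needs order $\eps^{-d/2-\gamma_p}$ evaluations, for every reference measure on the unit cube. For a point mass it needs order $\eps^{-d/2-m}$, which anchored robust SGLD attains (Corollary \ref{cor:sgld}).
\end{enumerate}

The non-convex theory of SGLD, which goes back to \cite{RRT}, offers sharper tools than the one behind \eqref{eq:old}. These include first-order bias estimates \cite{LW,ZC} and results for discontinuous stochastic gradients \cite{DSZ}. With exact gradients, Naldi et al.\ \cite{NRRV} need $\tilde O(\beta^2dC_{\rm LS}^2\eps^{-2})$ iterations at $\beta=\tilde\Theta(d/\eps)$, where the log-Sobolev constant $C_{\rm LS}$ can be exponential in $\beta$. These works concern the outer iteration and do not reduce the cost of the supremum over $\Xi$. In fixed dimension, a stronger benchmark is exhaustive search on a product grid, which costs $\eps^{-d/2-m}$ evaluations. Our main contribution is to go below this benchmark and to identify the correct exponent.

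We use several known ideas. The adaptive grid is a Lipschitz branch-and-bound method, whose cost is governed by the size of near-optimal sets \cite{Per,Mun}. We bound their average size with Minty's change of variables \cite{Min}, which was used in optimal transport in \cite{MPW}. The closest argument is that of Carlier, Pegon and Tamanini \cite{CPT}, who control the growth of the duality gap for non-degenerate $C^2$ costs in order to study entropic regularisation. Here the cost may be degenerate and the dual variable may tend to zero, and these features produce \eqref{eq:gamma}. We also use quadratic convexification \cite{MF}, averaged stochastic approximation \cite{NJLS}, multilevel Monte Carlo \cite{Gil} (see \cite{LCDS} for its use in DRO), and maximal simplices in the manner of barycentric spanners \cite{AK}. The lower bound follows the hidden-bump method of \cite{NY}.

Section \ref{sec:main} states the assumptions and results, and Section \ref{sec:app} applies them to regression. Section \ref{sec:overview} derives the main results from auxiliary statements. The remaining proofs are in Sections \ref{sec:pfapp} and \ref{sec:pf}.

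\medskip
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, $\mathrm{Leb}$ for Lebesgue measure, and $\mc P(\Xi)$ for the Borel probability measures on $\Xi$. The quantity $d_c(\mu,\mu')$ is the infimum of $\int|x-y|^p\dee\pi$ over couplings $\pi$ of $\mu$ and $\mu'$. The letter $C$ denotes positive constants that may change from line to line. They depend only on $d,m,p,\eta_1,\eta_2$ and the constants in the assumptions.

\section{Assumptions and main results}\label{sec:main}

\subsection{Problem Statement}
An algorithm for \eqref{eq:dro} knows $\Xi$, $p$, $\eta_1$, $\eta_2$ and the constants $K,L,J_U$ below, and it can draw independent samples from $\mu_0$. It accesses the loss through \emph{queries}. A query at $(\theta,x)$ returns $U(\theta,x)$ and $\nabla_\theta U(\theta,x)$.

\subsection{Assumptions}

\begin{assumption}\label{a:1}
The set $\Xi$ is compact, with diameter $D$.
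\end{assumption}

\begin{assumption}\label{a:2}
There are $K,L>0$ such that, for each $x\in\Xi$, the function $U(\cdot,x)$ is $K$-Lipschitz and $U(\cdot,x)+\frac L2|\cdot|^2$ is convex.
\end{assumption}

\begin{assumption}\label{a:3}
There is $J_U>0$ such that $U(\theta,\cdot)$ is $J_U(1+|\theta|)$-Lipschitz for each $\theta\in\R^d$.
\end{assumption}

These three assumptions are in force throughout. The next one is optional.

\begin{assumption}\label{a:4}
There is $\Lambda>0$ such that $\mu_0\le\Lambda\,\mathrm{Leb}$.
\end{assumption}

We set $\gamma:=\gamma_p$ when Assumption \ref{a:4} is imposed and $\gamma:=m$ otherwise. The algorithms are the same in both cases.

\begin{remark}
Assumptions \ref{a:1} and \ref{a:3} are those of \cite{NNZ}. Assumption \ref{a:2} is weaker than the bounded, Lipschitz gradient required there. For non-smooth $U$, the symbol $\nabla_\theta U$ denotes a Borel map such that $\nabla_\theta U(\theta,x)+L\theta$ is a subgradient of $U(\cdot,x)+\frac L2|\cdot|^2$ at $\theta$. It satisfies $|\nabla_\theta U|\le K$.
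\end{remark}

\subsection{Main Results}
Define
\begin{gather*}
R:=K/\eta_1,\qquad A:=1+D^p/\eta_2,\qquad J:=J_U(1+R),\qquad\Theta:=\{\theta\in\R^d:|\theta|\le R\},\\
G_1^2:=4(K+LR)^2+\eta_2^2A^2,\qquad G_2:=JD+AD^p,\qquad h_k:=\big(J+Ap(D+\sqrt m)^{p-1}\big)\sqrt m\,2^{-k}.
\end{gather*}
For $k\in\N_0$, let $\mc Q_k$ be the family of half-open dyadic cubes of side $2^{-k}$ that meet $\Xi$. Fix a point $y_Q\in Q\cap\Xi$ in each of them. Ties are always broken in a fixed order.

\begin{definition}[Adaptive grid search]\label{def:search}
Let $0<\sigma\le t\le1$, $\theta\in\Theta$, $a\in(0,A]$ and $x\in\Xi$. Put
\[
W_x(y):=U(\theta,y)-a|x-y|^p,\qquad s_x(y):=1+\frac{|x-y|^p}a,\qquad s_k:=\min\Big\{\frac{h_k}\sigma,\frac{h_k^2}{t^2}\Big\}.
\]
At level $0$, all cubes of $\mc Q_0$ are active. At level $k$, evaluate $W_x(y_Q)$ for every active $Q\in\mc Q_k$, and let $M_k(x)$ be the largest value found at levels $0,\dots,k$. An active cube $Q$ is \emph{split} if
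\begin{equation}\label{eq:split}
W_x(y_Q)\ge M_k(x)-h_k\qquad\text{and}\qquad\inf_{y\in Q}s_x(y)\le s_k .
\end{equation}
The cubes of $\mc Q_{k+1}$ contained in split cubes are active at level $k+1$. When no cube is split, the search returns the best point evaluated, denoted by $Y_{\sigma,t}(\theta,a,x)$.
\end{definition}

The search stops at the latest when $h_k<t$, since $s_x\ge1$. For $r>0$, fix a set of \emph{anchors} $\mc A_r\subset\Theta$ with at most $(1+2R/r)^d$ elements such that every point of $\Theta$ is within distance $r$ of an anchor. For $\vt\in\Theta$ and $z=(\theta,a)$, put
\[
g_\vt(z):=\frac{\eta_1}2|\theta|^2+\frac{\eta_2}2a^2+\frac L2|\theta-\vt|^2 .
\]

\begin{algo}[Anchored robust SGLD]\label{alg:1}
Let $X_i\sim\mu_0$ and $Z_i\sim\mc N(0,I_{d+1})$, $i\in\N$, be independent. Let $\Pi$ be the projection onto $\Theta\times[\sqrt\sigma,A]$. For each $\vt\in\mc A_r$, start a chain $z_i=(\theta_i,a_i)$ at $z_0=(\vt,A)$, and for $0\le i<n$ set
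\begin{align*}
Y_i&:=Y_{\sigma,\sigma}(\theta_i,a_i,X_{i+1}),\\
H_i&:=\big(\nabla_\theta U(\theta_i,Y_i),\,-|X_{i+1}-Y_i|^p\big)+\nabla g_\vt(z_i),\\
z_{i+1}&:=\Pi\big(z_i-\lambda H_i+\sqrt{2\lambda/\beta}\,Z_{i+1}\big).
\end{align*}
The score of the chain is $V^\vt:=\frac1n\sum_{i<n}\big(U(\theta_i,Y_i)-a_i|X_{i+1}-Y_i|^p+g_\vt(z_i)\big)$. Output the average $\hat\theta_n:=\frac1n\sum_{i<n}\theta_i$ of the chain with the smallest score.
\end{algo}

\begin{remark}
The anchor term makes the objective of each chain convex. Global exploration therefore comes from the anchors, and no chain has to cross an energy barrier. The first condition in \eqref{eq:split} discards cubes that cannot contain a maximiser. The second coarsens the grid far from $x$, where the penalty allows the adversary to send only little mass.
\end{remark}

\begin{theorem}\label{thm:sgld}
For all $r,\lambda,\beta>0$, $\sigma\in(0,1]$ and $n\in\N$, the output of Algorithm \ref{alg:1} satisfies
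\begin{equation}\label{eq:new}
\E[u(\hat\theta_n)]-u^*\le\frac{4R^2+A^2}{2\lambda n}+\frac{G_1^2\lambda}2+\frac{d+1}\beta+G_2\sqrt{\frac{d\log(1+2R/r)}{2n}}+\frac{Lr^2}2+(1+2\eta_2)\sigma .
\end{equation}
Each chain makes at most $C\sigma^{-\gamma}$ queries per iteration in expectation.
\end{theorem}

\begin{corollary}\label{cor:sgld}
Let $\eps\in(0,1/2]$.
\begin{enumerate}
\item Algorithm \ref{alg:1} attains \eqref{eq:goal} with at most $C\eps^{-d/2-2}\log(1/\eps)$ iterations over all chains, each making at most $C\eps^{-\gamma}$ queries in expectation.
\item If $\nabla_\theta U(\cdot,x)$ is $L$-Lipschitz for all $x$, a version of Algorithm \ref{alg:1} that stores the linearisation of $U$ at each anchor attains \eqref{eq:goal} with at most $C\eps^{-d/2-m}$ queries in total.
\end{enumerate}
\end{corollary}

Algorithm \ref{alg:2} in Section \ref{sec:simplex} keeps the anchors and the adaptive grid, but replaces each chain by a multilevel search.

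\begin{theorem}\label{thm:upper}
Let $\eps\in(0,1/2]$ and $\Gamma:=\max\{\gamma,\frac{m+1}2,2\}$. Algorithm \ref{alg:2} attains \eqref{eq:goal} with at most $C\eps^{-2}\log^2(1/\eps)$ samples from $\mu_0$ and, in expectation, at most
\[
C\eps^{-d/2-\Gamma}\log^4(1/\eps)
\]
queries. It uses only values of $U$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\Xi=[0,1]^m$, $\mu_0\in\mc P(\Xi)$, $K,J_U>0$ and $L>\eta_1$. Let $\mc U$ be the class of losses that satisfy Assumptions \ref{a:2} and \ref{a:3} and have an $L$-Lipschitz gradient in $\theta$. Let $\eps$ be sufficiently small, and consider a randomised algorithm, which may know $\mu_0$, that attains \eqref{eq:goal} for all $U\in\mc U$. Then, for some $U\in\mc U$, its expected number of queries is at least
\[
C^{-1}\eps^{-d/2-\gamma_p}.
\]
If $\mu_0$ is the point mass at the origin, this holds with $m$ in place of $\gamma_p$.
\end{theorem}

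The proofs are in Section \ref{sec:mainproofs}.

\begin{remark}
We comment on sharpness and scope.
\begin{enumerate}
\item If $L\le\eta_1$, then $u$ is convex, so Theorem \ref{thm:lower} covers the whole non-convex regime. With Corollary \ref{cor:sgld}(ii), it shows that the worst-case cost under the assumptions of \cite{NNZ} has exact order $\eps^{-d/2-m}$, for all $d,m,p$.
\item Under Assumption \ref{a:4}, we have $\Gamma=\gamma_p$ if $m\ge3$ and either $p=1$ or $p\ge m/(m-1)$. This includes every $p\ge3/2$. In these cases the optimal exponent is $d/2+\gamma_p$. For $m\ge3$ and $1<p<m/(m-1)$, our two exponents differ by less than $1/2$. We do not close this gap, nor the one for $m\le2$ under Assumption \ref{a:4}.
\item Optimality refers to the dependence on $\eps$. The constants $C$ grow at least exponentially with the dimensions. Also, \eqref{eq:new} concerns Algorithm \ref{alg:1}, and makes no claim about the single unanchored chain of \cite{NNZ}.
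\end{enumerate}
\end{remark}

\section{Application}\label{sec:app}

Consider the regression model of \cite[Section 3]{NNZ}. A data point is $x=(x',x_m)\in\R^{m-1}\times\R$, we have $d=m$, and the predictor is $\mathfrak N(\theta,x')=(1+e^{-\langle\theta,(x',1)\rangle})^{-1}$.

\begin{proposition}\label{prop:app}
For $q\in\{1,2\}$, the loss $U(\theta,x)=|x_m-\mathfrak N(\theta,x')|^q$ satisfies Assumptions \ref{a:2} and \ref{a:3}.
\end{proposition}

The absolute loss, $q=1$, is not covered by \cite{NNZ}. Take $m=4$ and $p=2$, as in their experiment, and let $\mu_0$ have a bounded density. An iteration of Algorithm \ref{alg:1} then needs $O(\eps^{-3})$ queries instead of order $\eps^{-4}$, and Algorithm \ref{alg:2} needs $O(\eps^{-5}\log^4(1/\eps))$ queries in total.

\section{Proof Overview of Main Results}\label{sec:overview}

We first reduce \eqref{eq:dro} to one convex problem per anchor and analyse the adaptive grid. This suffices for Theorem \ref{thm:sgld}. For Theorem \ref{thm:upper}, we estimate values of the dual objective at almost the cost of a single search, and we minimise from few such values. Finally, we construct the hard instances. The lemmas and propositions of this section are proved in Section \ref{sec:pf}.

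\subsection{Dual Problem Formulation}
For continuous $F:\Xi\to\R$, let
\[
\mc R(F):=\sup_{\mu\in\mc P(\Xi)}\Big(\int F\dee\mu-\frac{d_c^2(\mu_0,\mu)}{2\eta_2}\Big).
\]
We use the following case of \cite[Theorem 2.4]{BDT}; see also \cite[Theorem 4.1]{NNZ}.

\begin{theorem}[\cite{BDT}]\label{thm:dual}
For every continuous $F:\Xi\to\R$,
\[
\mc R(F)=\inf_{a\ge0}\Big\{\frac{\eta_2}2a^2+\int\max_{y\in\Xi}\big(F(y)-a|x-y|^p\big)\dee\mu_0(x)\Big\}.
\]
\end{theorem}

Define $\mc D:=\Theta\times[0,A]$, $\delta_0:=\max\{1,G_1\sqrt{4R^2+A^2}\}$, and
\[
\Phi(\theta,a):=\int\max_{y\in\Xi}\big(U(\theta,y)-a|x-y|^p\big)\dee\mu_0(x),\qquad f_\vt:=\Phi+g_\vt,\qquad u_\vt:=u+\tfrac L2|\cdot-\vt|^2 .
\]

\begin{lemma}\label{lem:dual}
Let $\vt\in\Theta$.
\begin{enumerate}
\item The functions $f_\vt$ and $u_\vt$ are convex, and $u_\vt(\theta)=\min_{a\ge0}f_\vt(\theta,a)$. The minimum is attained in $[0,A-1]$.
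\item If $0\le a\le b$, then $f_\vt(\theta,b)\le f_\vt(\theta,a)+\frac{\eta_2}2(b^2-a^2)$.
\item The function $u$ has a global minimiser $\theta^*\in\Theta$. The oscillations of $u$ on $\Theta$ and of $f_\vt$ on $\mc D$ are at most $\delta_0$.
\end{enumerate}
\end{lemma}

\subsection{Reduction to an Adaptive Grid}
Fix $\sigma,t,\theta,a$ as in Definition \ref{def:search}. Put $\tau(s):=\max\{\sigma s,t\sqrt s\}$, so that $s\le s_k$ if and only if $\tau(s)\le h_k$. Put also $\omega:=m-\gamma$, and note that $0\le\omega<m/2$.

\begin{lemma}\label{lem:acc}
For all $x,y\in\Xi$ and every level $k$ reached by the search from $x$,
\begin{align}
M_k(x)&\ge W_x(y)-\max\{h_k,\tau(s_x(y))\},\label{eq:acck}\\
W_x(Y_{\sigma,t}(\theta,a,x))&\ge W_x(y)-\tau(s_x(y)).\label{eq:acc}
\end{align}
\end{lemma}

For an individual $x$ the search may visit the full grid. The key estimate shows that, under Assumption \ref{a:4}, this cannot happen for most $x$. It is uniform in $a$.

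\begin{proposition}\label{prop:cost}
Let $X\sim\mu_0$. The expected number of queries used to compute $Y_{\sigma,t}(\theta,a,X)$ is at most
\[
C+C\sum_{k:\,s_k\ge1}h_k^{-m}\min\{1,h_ks_k\}^\omega .
\]
\end{proposition}

\subsection{Multilevel Estimation}
Let $\sigma=2^{-I}$ with $I\in\N_0$, and let $(\theta,b)\in\mc D$ with $b\ge3\sqrt\sigma$. To estimate $\Phi(\theta,b)$, we run the search with the smaller dual variable $a:=b-4\sigma/b$. For $0\le i\le I$, put
\[
t_i:=2^{-i},\qquad n_i:=(I+1)t_i^2/\sigma^2,\qquad V_i(x):=\max_{0\le j\le i}W_x(Y_{\sigma,t_j}(\theta,a,x)).
\]
With $V_{-1}:=0$ and independent samples $X_{i,l}\sim\mu_0$, define
\begin{equation}\label{eq:mlmc}
\hat\Phi_\sigma(\theta,b):=\sum_{i=0}^I\frac1{n_i}\sum_{l=1}^{n_i}(V_i-V_{i-1})(X_{i,l}).
\end{equation}
The variance of this estimator can be large when the adversary moves much mass. In that case, the shift from $b$ to $a$ creates an upward bias that absorbs the downward fluctuations.

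\begin{proposition}\label{prop:mlmc}
We have
\[
\E[\hat\Phi_\sigma(\theta,b)]\le\Phi(\theta,b-4\sigma/b),\qquad\E\big[(\Phi(\theta,b)-\hat\Phi_\sigma(\theta,b))^+\big]\le C\sigma .
\]
The estimator uses at most $2(I+1)\sigma^{-2}$ samples and, in expectation, at most $C(I+1)^3\sigma^{-\Gamma}$ queries.
\end{proposition}

\subsection{Minimising from Few Values}\label{sec:simplex}
Fix an anchor $\vt$. Write $f:=f_\vt$, $f^*:=\min_{\mc D}f$ and $S(\delta):=\{z\in\mc D:f(z)\le f^*+\delta\}$. The next lemma shows that the upward bias is small on a fixed proportion of every sublevel set.

\begin{lemma}\label{lem:good}
There is a constant $\kappa_0\in(0,1/\delta_0]$ with the following property. For $0<\delta\le\delta_0$, the set $S(\delta/16)$ contains a translate $\mc G_\delta$ of $\frac1{32}S(\delta)$ such that, for all $(\theta,b)\in\mc G_\delta$ and $0<\sigma\le\kappa_0\delta$,
\[
b\ge3\sqrt\sigma\qquad\text{and}\qquad\Phi(\theta,b-4\sigma/b)\le\Phi(\theta,b)+C\sigma .
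\]
\end{lemma}

Let $\nu:=d+1$. For compact $E\subset\R^\nu$, let $\mathrm v(E)$ be the largest volume of a possibly degenerate simplex with vertices in $E$. A simplex $T$ is called \emph{$\delta$-adapted} if $T\subset S(\delta)$ and $\mathrm{Leb}(T)\ge64^{-\nu}\mathrm v(S(\delta))$. If $T\subset\mc D$ has vertices $z_0,\dots,z_\nu$, put
\[
\mc L(T):=\mc D\cap\Big\{z_0+\sum_{i=1}^\nu\alpha_i(z_i-z_0):\ \alpha_i\in\tfrac1{128\nu}\Z,\ |\alpha_i|\le64^\nu\Big\}.
\]
This set is non-empty and has at most $C$ points.

\begin{lemma}\label{lem:simplex}
Let $0<\delta\le\delta_0$, let $T$ be $\delta$-adapted, and let $\hat f:\mc L(T)\to\R\cup\{+\infty\}$ satisfy
\begin{equation}\label{eq:est}
\hat f\ge f-\delta/16\ \text{ on }\mc L(T),\qquad\hat f\le f+\delta/16\ \text{ on }\mc L(T)\cap\mc G_\delta .
\end{equation}
Then $\min\hat f\le f^*+\delta/8$, and every simplex of largest volume with vertices in $\{\hat f\le\min\hat f+3\delta/16\}$ is $\delta/2$-adapted.
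\end{lemma}

\begin{algo}[Multilevel search]\label{alg:2}
Let $r:=\sqrt{\eps/L}$. A constant $\kappa\in(0,\kappa_0]$ and an odd integer $k_\eps\le C\log(1/\eps)$ are fixed in the proof of Theorem \ref{thm:upper}. For each $\vt\in\mc A_r$, initialise $T_\vt$ as a simplex of largest volume in $\mc D$. Run the following stage for $\delta=\delta_0,\delta_0/2,\dots$, up to and including the first $\delta\le\eps$.
\begin{enumerate}
\item Let $\sigma$ be the power of two in $(\kappa\delta/2,\kappa\delta]$. Draw $k_\eps$ fresh independent sample arrays $(X_{i,l})$, shared by all points and anchors.
\item For each $\vt$ and $z=(\theta,b)\in\mc L(T_\vt)$, set $\hat f_\vt(z):=+\infty$ if $b<3\sqrt\sigma$. Otherwise, let $\hat f_\vt(z)$ be $g_\vt(z)$ plus the median of the $k_\eps$ values of $\hat\Phi_\sigma(z)$.
\item Replace each $T_\vt$ by a simplex of largest volume with vertices in $\{\hat f_\vt\le\min\hat f_\vt+3\delta/16\}$.
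\end{enumerate}
Output the $\theta$-component of the point with the smallest estimate in the last stage, over all anchors.
\end{algo}

\subsection{Hard Instances}
The lower bound rests on the existence of many separated sets, each of which the adversary can use almost for free.

\begin{lemma}\label{lem:hidden}
Let $\Xi=[0,1]^m$. Let either $\gamma'=\gamma_p$ with $\mu_0$ arbitrary, or $\gamma'=m$ with $\mu_0$ the point mass at the origin. There is a $J_U/2$-Lipschitz function $U_0:\Xi\to\R$ such that the following holds for all small $h>0$. There are $N\ge C^{-1}h^{-\gamma'}$ finite sets $\mc Y_1,\dots,\mc Y_N\subset\Xi$, at mutual distance at least $5h/J_U$, and measures $\mu_1,\dots,\mu_N\in\mc P(\Xi)$ with
\begin{equation}\label{eq:hidden}
\mu_j(\mc Y_j)\ge\frac14,\qquad\int U_0\dee\mu_j-\frac{d_c^2(\mu_0,\mu_j)}{2\eta_2}\ge\mc R(U_0)-\frac h8 .
\end{equation}
\end{lemma}

\subsection{Proof of Main Results in Section \ref{sec:main}}\label{sec:mainproofs}

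\begin{proof}[Proof of Theorem \ref{thm:sgld}]
Let $\mc F_i$ be generated by $(X_j,Z_j)_{j\le i}$. For the chain with anchor $\vt$, define
\[
\ell_i(z):=U(\theta,Y_i)-a|X_{i+1}-Y_i|^p+g_\vt(z),\qquad z=(\theta,a).
\]
This function is convex, $H_i$ is a subgradient of it at $z_i$, and $|H_i|\le G_1$. Moreover, $\E[\ell_i(z)]\le f_\vt(z)$ for deterministic $z\in\mc D$.

We first bound the risk of each chain by its score. For $t=\sigma$ and $s\ge1$ we have $\tau(s)=\sigma s$. Hence \eqref{eq:acc} gives
\[
\E[\ell_i(z_i)\mid\mc F_i]\ge\Phi(\theta_i,a_i+\sigma/a_i)-\sigma+g_\vt(z_i)\ge u_\vt(\theta_i)-(1+\tfrac32\eta_2)\sigma .
\]
The second inequality uses Lemma \ref{lem:dual}(i) and $(a_i+\sigma/a_i)^2\le a_i^2+3\sigma$, which holds as $a_i\ge\sqrt\sigma$. Since $u_\vt$ is convex and $u\le u_\vt$,
\begin{equation}\label{eq:score}
u\Big(\frac1n\sum_{i<n}\theta_i\Big)\le V^\vt+\mc E^\vt+(1+\tfrac32\eta_2)\sigma,\qquad\mc E^\vt:=\frac1n\sum_{i<n}\big(\E[\ell_i(z_i)\mid\mc F_i]-\ell_i(z_i)\big).
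\end{equation}
Given $\mc F_i$, the variable $\ell_i(z_i)$ lies in an interval of length $G_2$. By Hoeffding's lemma, $\mc E^\vt$ is sub-Gaussian with variance proxy $G_2^2/(4n)$. Therefore
\begin{equation}\label{eq:max}
\E\Big[\max_{\vt\in\mc A_r}\mc E^\vt\Big]\le G_2\sqrt{\frac{\log|\mc A_r|}{2n}} .
\end{equation}

Now take an anchor with $|\vt-\theta^*|\le r$. Let $a^*\in[0,A-1]$ minimise $f_\vt(\theta^*,\cdot)$, and put $z^\circ:=(\theta^*,\max\{a^*,\sqrt\sigma\})$. By Lemma \ref{lem:dual}, $f_\vt(z^\circ)\le u^*+Lr^2/2+\eta_2\sigma/2$. As $\Pi$ is non-expansive and fixes $z^\circ$,
\[
\E|z_{i+1}-z^\circ|^2\le\E|z_i-z^\circ|^2-2\lambda\E[\ell_i(z_i)-\ell_i(z^\circ)]+\lambda^2G_1^2+\frac{2\lambda(d+1)}\beta .
\]
Summing over $i<n$ yields
\[
\E[V^\vt]\le f_\vt(z^\circ)+\frac{4R^2+A^2}{2\lambda n}+\frac{G_1^2\lambda}2+\frac{d+1}\beta .
\]
The selected chain has score at most $V^\vt$, so \eqref{eq:score} and \eqref{eq:max} give \eqref{eq:new}.

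Finally, $X_{i+1}$ is independent of $z_i$, and $s_k\le h_k/\sigma$. By Proposition \ref{prop:cost} and $2\omega<m$, the expected cost of an iteration is at most
\[
C+C\sigma^{-\omega}\sum_{k:\,h_k\ge\sigma}h_k^{2\omega-m}\le C\sigma^{\omega-m}=C\sigma^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sgld}]
For (i), take $\sigma,\lambda,\beta^{-1},r^2$ to be small multiples of $\eps$, and $n$ a large multiple of $\eps^{-2}\log(1/\eps)$.

For (ii), let $k$ be the first level with $h_k\le\sigma$. Query $(\vt,y_Q)$ for all $\vt\in\mc A_r$ and $Q\in\mc Q_k$, which takes at most $C\eps^{-d/2-m}$ queries. In the chain with anchor $\vt$, replace $U$ by
\[
\tilde U(\theta,y):=U(\vt,y)+\langle\nabla_\theta U(\vt,y),\theta-\vt\rangle,
\]
and let $Y_i$ be an exact maximiser over the stored points. No further queries are needed. Then $\E[\ell_i(z_i)\mid\mc F_i]=\tilde f(z_i)$ and $\E[\ell_i(z)]\le\tilde f(z)$ for the convex function
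\[
\tilde f(z):=\int\max_{Q\in\mc Q_k}\big(\tilde U(\theta,y_Q)-a|x-y_Q|^p\big)\dee\mu_0(x)+g_\vt(z).
\]
The grid error is at most $\sigma$, and $|\tilde U-U|\le\frac L2|\theta-\vt|^2$. Hence $u(\theta)-\sigma\le\tilde f(z)\le f_\vt(z)+\frac L2|\theta-\vt|^2$ on $\mc D$. Jensen's inequality for $\tilde f$ gives \eqref{eq:score}. The maximum above oscillates by at most $AD^p\le G_2$ as $x$ varies, so \eqref{eq:max} holds too. The rest of the preceding proof gives \eqref{eq:new} with $Lr^2$ in place of $Lr^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Consider a stage $\delta$ and an anchor, and condition on the earlier stages. For $z\in\mc G_\delta$, Proposition \ref{prop:mlmc} and Lemma \ref{lem:good} give
\[
\E[(\hat\Phi_\sigma(z)-\Phi(z))^+]=\E[\hat\Phi_\sigma(z)]-\Phi(z)+\E[(\Phi(z)-\hat\Phi_\sigma(z))^+]\le C\sigma .
\]
Proposition \ref{prop:mlmc} controls the opposite deviation wherever the estimator is defined. Choose $\kappa$ so small that, by Markov's inequality, a single copy of the estimator violates a given inequality of \eqref{eq:est} at a given point with probability at most $1/4$. The median then violates it with probability at most $e^{-k_\eps/8}$.

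There are at most $C\eps^{-d/2}\log(1/\eps)$ such inequalities over all stages and anchors. For a suitable $k_\eps\le C\log(1/\eps)$, they all hold outside an event of probability at most $\eps/(4\delta_0)$. On that event the excess risk is at most $\delta_0$.

Suppose that they all hold. The initial simplices are $\delta_0$-adapted, since $S(\delta_0)=\mc D$. By induction, Lemma \ref{lem:simplex} applies at every stage. At the last stage $\delta\le\eps$, and $u(\theta)\le f_\vt(\theta,b)$ gives
\[
u(\hat\theta)\le\min_\vt\min\hat f_\vt+\frac\delta{16}\le\min_\vt\min_{\mc D}f_\vt+\frac{3\delta}{16}\le u^*+\frac{Lr^2}2+\frac{3\eps}{16}.
\]
Thus the expected excess risk is at most $\frac\eps2+\frac{3\eps}{16}+\frac\eps4<\eps$.

By Proposition \ref{prop:mlmc}, stage $\delta$ uses at most $C\delta^{-2}\log^2(1/\eps)$ samples and $C\eps^{-d/2}\delta^{-\Gamma}\log^4(1/\eps)$ expected queries. Summing these geometric sequences over $\delta>\eps/2$ completes the proof.
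\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Apply Lemma \ref{lem:hidden} with $h:=16\eps$. We may take $N$ even. Put $\zeta_0:=0$ and
\[
\zeta_j(x):=\Big(1-\frac{J_U}{2h}\operatorname{dist}(x,\mc Y_j)\Big)^+,\qquad1\le j\le N .
\]
These functions have disjoint closed supports. Choose $P\ge C^{-1}h^{-d/2}$ smooth functions $\chi_i:\R^d\to[0,1]$, each attaining the value $1$, with disjoint closed supports $B_i\subset\{|\theta|\le R/2\}$ and with
\[
h|\nabla\chi_i|\le K/2,\qquad h\|\nabla^2\chi_i\|\le L-\eta_1 .
\]
For small $h$, translates of a fixed bump dilated by a large multiple of $\sqrt h$ will do. Let $F(\theta):=\frac{\eta_1}2|\theta|^2$ for $|\theta|\le R/2$ and $F(\theta):=\frac{\eta_1}2(R|\theta|-R^2/4)$ otherwise. Then $F\le\frac{\eta_1}2|\cdot|^2$, $|\nabla F|\le K/2$, and $\nabla F$ is $\eta_1$-Lipschitz. Hence, for all labels $j_1,\dots,j_P\in\{0,\dots,N\}$, the loss
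\[
U(\theta,x):=U_0(x)-F(\theta)-h\sum_{i=1}^P\chi_i(\theta)\big(1-\zeta_{j_i}(x)\big)
\]
belongs to $\mc U$.

Outside $\bigcup_iB_i$ we have $u\ge\mc R(U_0)$. On $B_i$ we have $u=\mc R(U_0+h\chi_i(\theta)\zeta_{j_i})-h\chi_i(\theta)$. If $j_i=0$, the minimum on $B_i$ is $\mc R(U_0)-h$. If $j_i\ne0$, then \eqref{eq:hidden} gives $u\ge\mc R(U_0)-\frac78h$ on $B_i$. So if $j_i$ is the only zero label, every point outside $B_i$ has excess risk at least $2\eps$. The output then lies in $B_i$ with probability at least $1/2$.

Say that a query \emph{probes} $(i,j)$ if it lies in $B_i\times\operatorname{supp}\zeta_j$. Each query probes at most one pair. A query that does not probe $(i,j)$ has the same answer for $j_i=j$ as for $j_i=0$. Extend the algorithm so that, after an output in $B_i$, it probes $(i,1),\dots,(i,N/2)$.

Now let all labels be independent and uniform on $\{1,\dots,N\}$. Fix $i$, and consider the auxiliary run with the same random seed in which $j_i$ is replaced by $0$. With probability at least $1/2$, it probes at least $N/2$ distinct pairs $(i,\cdot)$. The label $j_i$ is independent of this run, so it avoids the first $N/2$ of these pairs with conditional probability $1/2$. In that case the true run probes them as well. Summing over $i$, the original algorithm makes on average at least
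\[
\frac P4\cdot\frac N2-\frac N2\ge C^{-1}\eps^{-d/2-\gamma'}
\]
queries. Some choice of labels therefore forces at least this many in expectation.
\end{proof}

\section{Proof of Statements in Section \ref{sec:app}}\label{sec:pfapp}

\subsection*{Proof of Proposition \ref{prop:app}}
Let $e(\theta,x):=x_m-\mathfrak N(\theta,x')$. The sigmoid and its first two derivatives are bounded by $1$. So $e$, $\nabla_\theta e$ and $\nabla_\theta^2e$ are bounded on $\R^d\times\Xi$, and $e(\theta,\cdot)$ is $(1+|\theta|)$-Lipschitz. Hence $e$, $-e$ and $e^2$ satisfy both assumptions. Both assumptions are preserved under maxima, which covers $|e|=\max\{e,-e\}$.\qed

\section{Proof of Statements in Section \ref{sec:overview}}\label{sec:pf}

\subsection*{Proof of Lemma \ref{lem:dual}}
For fixed $x,y$, the function $z\mapsto U(\theta,y)-a|x-y|^p+g_\vt(z)$ is convex, and it is $G_1$-Lipschitz on $\mc D$. Both properties pass to $f_\vt$. Theorem \ref{thm:dual} gives $u_\vt=\inf_{a\ge0}f_\vt(\cdot,a)$, which is therefore convex.

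The function $\Phi(\theta,\cdot)$ is non-increasing, which gives (ii). It is also $D^p$-Lipschitz, so $f_\vt(\theta,\cdot)$ is non-decreasing on $[A-1,\infty)$. This completes (i).

Since $u-\frac{\eta_1}2|\cdot|^2$ is $K$-Lipschitz, $u$ is non-decreasing along rays outside $\Theta$ and is $2K$-Lipschitz on $\Theta$. As $2K\le G_1$ and $\mc D$ has diameter $\sqrt{4R^2+A^2}$, (iii) follows.\qed

\subsection*{Proof of Lemma \ref{lem:acc}}
By the definition of $h_j$, we have $|W_x(y)-W_x(y_Q)|\le h_j$ for $Q\in\mc Q_j$ and $y\in Q\cap\Xi$. Suppose that $y$ lies in an active cube $Q\in\mc Q_j$ that is not split. If the first condition in \eqref{eq:split} fails, then $W_x(y)<M_j(x)$. If the second fails, then $h_j<\tau(s_x(y))$. In both cases,
\[
W_x(y)\le M_j(x)+\tau(s_x(y)).
\]
At termination every $y\in\Xi$ lies in such a cube, which proves \eqref{eq:acc}. At level $k$, either $y$ lies in such a cube with $j<k$, or it lies in an active cube of $\mc Q_k$, and then $W_x(y)\le M_k(x)+h_k$. This proves \eqref{eq:acck}.\qed

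\subsection*{Proof of Proposition \ref{prop:cost}}
Let $N_k(x)$ be the number of cubes split at level $k$. The number of queries is at most $|\mc Q_0|+2^m\sum_kN_k(x)$, and $N_k=0$ if $s_k<1$. We always have $N_k\le|\mc Q_k|\le Ch_k^{-m}$. It therefore suffices to prove, under Assumption \ref{a:4} and for $s_k\ge1$, that
\begin{equation}\label{eq:Nk}
\E[N_k(X)]\le Ch_k^{-m}(h_ks_k)^\omega .
\end{equation}
Put $\rho:=(as_k)^{1/p}$ and $l:=\sqrt m\,2^{-k}$. A split cube has diameter $l$ and is within distance $\rho$ of $x$. If $\rho\le l$, then $N_k\le C$, and \eqref{eq:Nk} holds because $h_k^{-m}(h_ks_k)^\omega\ge h_0^{\omega-m}$. Assume from now on that $\rho>l$.

\emph{Step 1: change of variables.} Let $E$ be the Borel set of pairs $(x,y)\in\Xi\times\R^m$ such that $y$ lies in a cube split at level $k$ by the search from $x$. Let $E_\xi:=\{x:(x,\xi-x)\in E\}$. By Fubini's theorem,
\[
\E[N_k(X)]=2^{km}(\mu_0\otimes\mathrm{Leb})(E)=2^{km}\int_{\R^m}\mu_0(E_\xi)\dee\xi .
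\]
The set of $\xi$ with $E_\xi\ne\emptyset$ has diameter at most $2D+2\sqrt m$. So it is enough to show that $\mathrm{Leb}(E_\xi)\le C(h_ks_k)^\omega$ for every $\xi$.

\emph{Step 2: exchanging two responses.} Let $x,x'\in E_\xi$. Put $y:=\xi-x$, $y':=\xi-x'$, $w:=y-x$ and $w':=y'-x'$. Then $|w|,|w'|\le2\rho$, and
\[
y'-x=y-x'=\frac{w+w'}2,\qquad x-x'=\frac{w'-w}2 .
\]
Let $\bar y,\bar y'\in\Xi$ be the chosen points of the cubes of $\mc Q_k$ containing $y,y'$. Since $|\bar y'-x|\le3\rho$, we have $s_x(\bar y')\le4^ps_k$, and so $\tau(s_x(\bar y'))\le4^ph_k$. By \eqref{eq:split} and \eqref{eq:acck},
\[
W_x(\bar y)\ge M_k(x)-h_k\ge W_x(\bar y')-(1+4^p)h_k .
\]
By symmetry, $W_{x'}(\bar y')\ge W_{x'}(\bar y)-(1+4^p)h_k$. When these two inequalities are added, the values of $U$ cancel:
\[
a\big(|x-\bar y|^p+|x'-\bar y'|^p-|x-\bar y'|^p-|x'-\bar y|^p\big)\le Ch_k .
\]
Replacing $\bar y,\bar y'$ by $y,y'$ changes the left side by at most $4h_k$. Hence
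\[
\Delta:=|w|^p+|w'|^p-2\Big|\frac{w+w'}2\Big|^p\le\frac{Ch_k}a .
\]
Since $|w|^p,|w'|^p\le2^pas_k$, we obtain a bound that no longer involves $a$:
\begin{equation}\label{eq:key}
\Delta\cdot\max\{|w|,|w'|\}^p\le Ch_ks_k .
\end{equation}

\emph{Step 3: the case $p>1$.} We claim that $|w-w'|^{2p}\le C\Delta\max\{|w|,|w'|\}^p$. By homogeneity, we may assume that the maximum is $1$. If $p\ge2$, Clarkson's inequality gives $\Delta\ge2^{1-p}|w-w'|^p$. If $1<p<2$, the function $|\cdot|^p$ is $p(p-1)$-strongly convex on the unit ball, so $\Delta\ge\frac{p(p-1)}4|w-w'|^2$. The claim follows because $|w-w'|\le2$ and $2p\ge\max\{p,2\}$.

By \eqref{eq:key}, the set $E_\xi$ has diameter at most $C(h_ks_k)^{1/(2p)}$. Its volume is thus at most $C(h_ks_k)^{m/(2p)}$, and $\omega=m/(2p)$.

\emph{Step 4: the case $p=1$.} We may assume that $E_\xi$ has more than one point. Fix $x'\in E_\xi$ such that $w'\ne0$ and $|w|\le2|w'|$ for all $x\in E_\xi$. For $w\neq0$, let $\varphi$ be the angle between $w$ and $w'$. Then
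\[
2|w||w'|(1-\cos\varphi)=(|w|+|w'|)^2-|w+w'|^2\le2\Delta(|w|+|w'|)\le6\Delta|w'| .
\]
Together with \eqref{eq:key}, this gives
\[
|w|^2\sin^2\varphi\le2|w|^2(1-\cos\varphi)\le6\Delta|w|\le Ch_ks_k .
\]
As $x=(\xi-w)/2$, the set $E_\xi$ lies within distance $C(h_ks_k)^{1/2}$ of a line. Its diameter is at most $D$, so its volume is at most $C(h_ks_k)^{(m-1)/2}$, and $\omega=(m-1)/2$.\qed

\subsection*{Proof of Proposition \ref{prop:mlmc}}
The mean of \eqref{eq:mlmc} is $\int V_I\dee\mu_0\le\Phi(\theta,a)$, which is the first claim.

\emph{Downward deviations.} From $b\ge3\sqrt\sigma$ we get $a\ge\frac59b\ge\sqrt\sigma$ and $a(b-a)\ge2\sigma$. Let $y^+(x)$ be a Borel selection of maximisers of $U(\theta,y)-b|x-y|^p$ over $\Xi$. Put
\[
s^+(x):=s_x(y^+(x)),\qquad\bar s:=\int s^+\dee\mu_0\ge1,\qquad\psi(x):=W_x(y^+(x))-\sigma s^+(x).
\]
Since $|x-y^+(x)|^p=a(s^+(x)-1)$,
\begin{equation}\label{eq:psi}
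\int\psi\dee\mu_0=\Phi(\theta,b)+a(b-a)(\bar s-1)-\sigma\bar s\ge\Phi(\theta,b)+\sigma\bar s-2\sigma .
\end{equation}
Let $\psi_i:=\min\{V_i,\psi\}$ for $0\le i\le I$, and let $\psi_{-1}:=0$. By \eqref{eq:acc}, we have $0\le\psi-\psi_i\le t_i\sqrt{s^+}$. We also have $\psi_I=\psi$, because $t_I=\sigma$.

Let $\hat\Psi$ be given by \eqref{eq:mlmc} with $\psi_i$ in place of $V_i$, on the same samples. Since $V_0\le\dots\le V_I$, we have $V_i-V_{i-1}\ge\psi_i-\psi_{i-1}$ for all $0\le i\le I$. Hence $\hat\Phi_\sigma\ge\hat\Psi$, and $\E[\hat\Psi]=\int\psi\dee\mu_0$.

For $i\ge1$ we have $0\le\psi_i-\psi_{i-1}\le2t_i\sqrt{s^+}$. As $0\le\sigma s^+\le1+D^p$, the function $\psi_0$ takes values in an interval of length $G_2+1+D^p$. Therefore
\[
\operatorname{Var}(\hat\Psi)\le\sum_{i=0}^I\frac{Ct_i^2\bar s}{n_i}=C\sigma^2\bar s .
\]
By \eqref{eq:psi} and the inequality $v-q\le v^2/(4q)$ for $q>0$,
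\[
\Phi(\theta,b)-\hat\Phi_\sigma\le2\sigma+(\E[\hat\Psi]-\hat\Psi)-\sigma\bar s\le2\sigma+\frac{(\E[\hat\Psi]-\hat\Psi)^2}{4\sigma\bar s}.
\]
The right side is non-negative and has mean at most $C\sigma$. This proves the second claim.

\emph{Cost.} The number of samples is $\sum_in_i\le2(I+1)\sigma^{-2}$. The search with parameter $t=t_j$ is run $\sum_{i\ge j}n_i\le2(I+1)t^2\sigma^{-2}$ times. There are $I+1$ values of $j$, and for each of them at most $C(I+1)$ levels $k$ have $s_k\ge1$. By Proposition \ref{prop:cost} and $\Gamma\ge2$, it remains to show that, for these levels,
\begin{equation}\label{eq:term}
t^2h_k^{-m}\min\{1,h_ks_k\}^\omega\le C\sigma^{2-\Gamma}.
\end{equation}
Put $\omega':=\min\{\omega,\frac{m-1}2\}$, so that $\Gamma=\max\{2,m-\omega'\}$. We have $t^2\le h_k^2/s_k$ and $\sigma\le h_k\le h_0$. The left side of \eqref{eq:term} is thus at most $h_k^{2-m+\omega'}s_k^{\omega'-1}$.

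If $\omega'\le1$, this is at most $h_k^{2-m+\omega'}\le C\sigma^{2-\Gamma}$. If $\omega'>1$, we use $s_k\le h_k/\sigma$ and $1-m+2\omega'\le0$ to bound it by $h_k^{1-m+2\omega'}\sigma^{1-\omega'}\le\sigma^{2-m+\omega'}\le\sigma^{2-\Gamma}$.\qed

\subsection*{Proof of Lemma \ref{lem:good}}
By Lemma \ref{lem:dual}(i), $f$ has a minimiser $z_*=(\theta_*,a_*)$ on $\mc D$ with $a_*\le A-1$. Put
\[
q:=\min\Big\{\frac1{\delta_0},\frac1{16\eta_2}\Big\},\qquad\kappa_0:=\frac q{36},\qquad b_*:=\sqrt{a_*^2+q\delta}\le A .
\]
By Lemma \ref{lem:dual}(ii), $(\theta_*,b_*)\in S(\delta/32)$. By convexity,
\[
\mc G_\delta:=\tfrac{31}{32}(\theta_*,b_*)+\tfrac1{32}S(\delta)\subset S(\delta/16).
\]
Let $(\theta,b)\in\mc G_\delta$ and $e:=\frac{31}{32}(b_*-a_*)$. Then $(\theta,b-e)\in\frac{31}{32}z_*+\frac1{32}S(\delta)\subset S(\delta)$. Moreover $b\ge\frac{31}{32}b_*\ge e$, so
\[
b^2\ge be\ge\Big(\frac{31}{32}\Big)^2\,\frac{b_*^2-a_*^2}2\ge\frac{q\delta}4\ge9\sigma .
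\]
In particular $b\ge3\sqrt\sigma$ and $4\sigma/b\le e$. Convexity now gives
\[
f(\theta,b-4\sigma/b)-f(\theta,b)\le\frac{4\sigma}{be}\big(f(\theta,b-e)-f(\theta,b)\big)\le\frac{4\sigma\delta}{be}\le\frac{16\sigma}q .
\]
The values of $g_\vt$ at $(\theta,b)$ and $(\theta,b-4\sigma/b)$ differ by at most $4\eta_2\sigma$, and the claim follows.\qed

\subsection*{Proof of Lemma \ref{lem:simplex}}
The set $S(\delta)$ has non-empty interior, so $T$ is non-degenerate. We work in the affine coordinates $\alpha$ from the definition of $\mc L(T)$, in which $T$ is the standard simplex. Replacing the vertex $z_i$ by a point with coordinates $\alpha$ multiplies the volume of $T$ by $|\alpha_i|$. As $T$ is $\delta$-adapted, it follows that $|\alpha_i|\le64^\nu$ on $S(\delta)$. So $\mc L(T)$ contains every point of $S(\delta)$ with coordinates in $\frac1{128\nu}\Z$.

By convexity, $\mc G_\delta$ contains a translate of $\frac1{64}S(\delta)+\frac1{64}T$, and hence a translate of $\frac1{64}S(\delta)+[0,\frac1{64\nu}]^\nu$. The centre of a coordinate cube of side $\frac1{64\nu}$ is a convex combination of lattice points in that cube. Therefore the convex hull of $\mc L(T)\cap\mc G_\delta$ contains a translate of $\frac1{64}S(\delta)$. The volume of a simplex is convex in each vertex, so passing to the convex hull does not change $\mathrm v$. We conclude that $\mc L(T)\cap\mc G_\delta$ is non-empty and
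\begin{equation}\label{eq:vol}
\mathrm v(\mc L(T)\cap\mc G_\delta)\ge64^{-\nu}\mathrm v(S(\delta))\ge64^{-\nu}\mathrm v(S(\delta/2)).
\end{equation}
On $\mc L(T)\cap\mc G_\delta$, \eqref{eq:est} gives $\hat f\le f^*+\delta/8\le\min\hat f+3\delta/16$. So $\min\hat f\le f^*+\delta/8$, and all these points are admissible vertices. Conversely, every admissible vertex satisfies $f\le\min\hat f+\delta/4\le f^*+3\delta/8$. The new simplex thus lies in $S(\delta/2)$, and \eqref{eq:vol} gives the required volume.\qed

\subsection*{Proof of Lemma \ref{lem:hidden}}
Let $\mathbb G:=(5h/J_U)\Z^m$.

\emph{Arbitrary $\mu_0$ and $p>1$.} Take $U_0:=0$, so that $\mc R(U_0)=0$. Define $\rho$ by $(\sqrt m\rho)^{2p}=\eta_2h/4$. Use the sets
\[
(y+\rho\Z^m)\cap\Xi,\qquad y\in\mathbb G\cap[0,\rho/2]^m .
\]
Two distinct offsets $y$ differ in some coordinate by an amount between $5h/J_U$ and half the period, so the sets are separated as required. Their number is at least $C^{-1}(\rho/h)^m\ge C^{-1}h^{-\gamma_p}$. Every point of $\Xi$ is within $\sqrt m\rho$ of each set. Let $\mu_j$ be the image of $\mu_0$ under a nearest-point map to $\mc Y_j$. Its penalty is at most $h/8$, which gives \eqref{eq:hidden}.

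\emph{Arbitrary $\mu_0$ and $p=1$.} After reflecting the cube if necessary, $\mu_0(x_1\le1/2)\ge1/2$. So there is a measure $\mu'$ of mass $1/4$ on $\{x_1\le1/2\}$ with $2\mu'\le\mu_0$. Put $q:=\min\{1/6,\eta_2J_U/2\}$ and $U_0(x):=qx_1/\eta_2$. Since $\int U_0\dee(\mu-\mu_0)\le q\,d_c(\mu_0,\mu)/\eta_2$ for all $\mu$,
\[
\mc R(U_0)\le\int U_0\dee\mu_0+\frac{q^2}{2\eta_2}.
\]
Let $\rho$ be a small multiple of $\sqrt h$, and use the sets
\[
\big(y+q\Z\times\rho\Z^{m-1}\big)\cap\Xi,\qquad y\in\mathbb G\cap\big([0,q/2]\times[0,\rho/2]^{m-1}\big).
\]
They are separated as before, and their number is at least $C^{-1}h^{-1}(\rho/h)^{m-1}\ge C^{-1}h^{-(m+1)/2}$.

Construct $\mu_j$ from $\mu_0$ as follows. Move one copy of $\mu'$ into $\mc Y_j$, increasing $x_1$ by an amount in $[q,2q]$ and changing each other coordinate by at most $\rho$. Translate a second copy along the first axis, by the amount in $[2q,3q]$ that makes $\int x_1\dee(\mu_j-\mu_0)=q$. All mass stays in $\Xi$, and $\mu_j(\mc Y_j)\ge1/4$. The length of each move exceeds its first component by at most $m\rho^2/q$. Hence $d_c(\mu_0,\mu_j)\le q+m\rho^2/q$, and
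\[
\int U_0\dee\mu_j-\frac{d_c^2(\mu_0,\mu_j)}{2\eta_2}\ge\int U_0\dee\mu_0+\frac{q^2}{2\eta_2}-C\rho^2\ge\mc R(U_0)-\frac h8 .
\]

\emph{The point mass.} Take $U_0(x):=q|x|^p/\eta_2$, with $q\in(0,1/2]$ so small that $U_0$ is $J_U/2$-Lipschitz on $\Xi$. Here $d_c(\mu_0,\mu)=\int|x|^p\dee\mu$, so every $\mu$ with $\int|x|^p\dee\mu=q$ attains $\mc R(U_0)$. Use the singletons $\{y\}$ with $y\in\mathbb G\cap\Xi$ and $|y|^p\le q$, of which there are at least $C^{-1}h^{-m}$. The measure with mass $1/2$ at $y$ and mass $1/2$ at $((2q-|y|^p)^{1/p},0,\dots,0)$ satisfies \eqref{eq:hidden}.\qed

\end{document}
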